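# How Much Robustness Does Privacy Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi, Ullman, and Zakynthinou showed that an estimator of a $d$-dimensional parameter that withstands about $d/\varepsilon$ corrupted samples can be made $(\varepsilon,\delta)$-differentially private at a constant-factor cost in error. Their bound is the same for every error norm. We ask how many corruptions are actually needed for a given norm, and find that the answer ranges from $\sqrt d/\varepsilon$ to $d/\varepsilon$.

We give a black-box transformation that needs only $\tilde O(\sqrt{d\log N}/\varepsilon)$ corruptions when the unit ball is close to a polytope with $N\le 2^{O(d)}$ facets. It is optimal, up to logarithmic factors, for every symmetric norm and every unitarily invariant matrix norm. For example, the operator norm on $b\times b$ matrices needs $b^{3/2}/\varepsilon$ corruptions rather than $b^2/\varepsilon$, while $\ell_q$ needs the full $d/\varepsilon$ for every fixed $q<\infty$. For general unconditional norms, counting facets no longer gives the right answer. We identify a quantity, defined through sparse approximation, that determines the optimal exponent for all of them.

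## 1 Introduction

*Differential privacy* (DP) [DMNS06] and *robustness* both limit the influence of a few samples on an estimator. Privacy asks that the output distribution barely change when one sample is replaced. Robustness asks that the output stay accurate when an adversary replaces many.

Following Dwork and Lei [DL09], the works [AUZ23, HKMN23] showed how to convert any robust estimator into a private one. For approximate DP, the conversion in [AUZ23, Section 5] applies to any norm on $\mathbb R^d$. It multiplies the error by 7, provided that the robust estimator tolerates $O((d+\log(1/\delta))/\varepsilon)$ corruptions. This number sets the cost of privacy, since robust error grows with the number of corruptions.

The factor $d$ enters because doubling a ball multiplies its volume by $2^d$, whatever its shape. But shape must matter. In $\ell_\infty$, one can privatize each coordinate separately and pay only $\sqrt d$. In this paper we determine how the required amount of robustness depends on the norm.

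### 1.1 Our Contributions

Let $X=(\mathbb R^d,\|\cdot\|)$. An estimation task consists of a sample size $n$, a family $\mathcal P$ of distributions on an arbitrary domain, and a statistic $\mu:\mathcal P\to X$.

**Definition 1.1.** A deterministic estimator $f$ is *$(k,\beta,\alpha)$-robust* if the following holds for every $P\in\mathcal P$. With probability $1-\beta$ over $S\sim P^n$, every $S'$ that differs from $S$ in at most $k$ samples satisfies $\|f(S')-\mu(P)\|\le\alpha$.

**Definition 1.2.** Fix $\varepsilon,\delta$. The *required tolerance* $k^*(X,C)$ is the least integer $k\ge1$ with the following property. Every task with a $(k,10^{-4},\alpha)$-robust estimator has an $(\varepsilon,\delta)$-DP estimator whose error is at most $C\alpha$ with probability $1-10^{-3}$.

Our upper bounds on $k^*$ are black-box transformations which, as in [AUZ23], are given $f$, $\alpha$ and the norm. Our lower bounds apply to all private estimators. The notation $\tilde O$ hides powers of $\log(d/\delta)$.

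**A transformation that uses the shape of the ball.** Our first result replaces volume by the number of facets.

**Theorem 1.3** (Informal, Theorem 3.1). *If the unit ball of $X$ is within a factor $C$ of a symmetric polytope with $N\le 2^{O(d)}$ facets, then $k^*(X,13C)=\tilde O(\sqrt{d\log N}/\varepsilon)$.*

The mechanism draws a single sample from a log-concave density. We bound the variance of its privacy loss, which is much smaller than a worst-case analysis suggests.

**A characterization for all unconditional norms.** A norm is *unconditional* if changing the signs of coordinates preserves it. Write $x_I$ for $x$ with the coordinates outside $I$ set to zero, and let
$$\mathrm{head}_s(x)=\max_{|I|\le s}\|x_I\|,\qquad \mathrm{tail}_m(x)=\min_{|I|\le m}\|x-x_I\|.$$
The obstacle to privacy turns out to be a vector that is small on every $s$ coordinates, yet stays large after any $m$ coordinates are deleted. Define
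$$\kappa(X,C)^2=\max\Big(\{d\}\cup\{ms:\ m,s\ge1,\ \mathrm{tail}_m(x)>C\,\mathrm{head}_s(x)\text{ for some }x\}\Big).$$
For $C\ge1$ we have $\sqrt d\le\kappa(X,C)\le d$.

**Theorem 1.4** (Informal, Theorem 5.1). *For every unconditional norm, the tolerance required for a constant-factor loss in error is $\kappa(X,O(1))/\varepsilon$, up to an arbitrarily small power of $d$.*

**Tight bounds for symmetric and matrix norms.** For symmetric norms and unitarily invariant norms, the gap is only polylogarithmic (Theorem 5.3). The table gives examples. Each entry is both an upper and a lower bound, up to logarithmic factors, for every sufficiently large constant $C$.

| Norm | $d$ | $\varepsilon\cdot k^*(X,C)$ |
|---|---|---|
| $\ell_\infty$ | $d$ | $\sqrt d$ |
| sum of the $s$ largest magnitudes | $d$ | $\sqrt{ds}$ |
| $\ell_q$, fixed $q<\infty$ | $d$ | $d$ |
| $\ell_\infty^a(\ell_2^b)$ | $ab$ | $b\sqrt a$ |
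| $\ell_2^a(\ell_\infty^b)$ | $ab$ | $a\sqrt b$ |
| operator norm | $b^2$ | $b^{3/2}$ |
| Ky Fan $s$-norm | $b^2$ | $b^{3/2}\sqrt s$ |
| Schatten-$q$, fixed $q<\infty$ | $b^2$ | $b^2$ |
| injective norm, tensors of fixed order $t$ | $b^t$ | $b^{(t+1)/2}$ |

### 1.2 Related Work

**General transformations.** The reductions of [AUZ23, HKMN23] use inverse sensitivity [AD20]. Like the restricted exponential mechanism [BGSUZ21] and the framework of [LKO22], they are analyzed through volume ratios. We know of no earlier work that determines the required tolerance as a function of the norm.

**Private evaluation of black-box functions.** Linder, Raskhodnikova, Smith, and Steinke [LRSS25] study real-valued functions, and Afzali, Ashtiani, and Smith [AAS26] study high-dimensional ones. Lowering sensitivity by averaging over neighborhood sizes, as we do in Lemma 2.1, is an idea used in [LRSS25]. The test in that lemma is the propose-test-release step of [DL09, AUZ23].

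**Query release.** Combining Lemma 2.1 with the median mechanism [RR10] gives tolerance $\tilde O(\sqrt d\log N/\varepsilon)$. For the operator norm this is still $b^2/\varepsilon$, so the square root on $\log N$ is essential. Our selection procedure in Section 3.2 refines that mechanism. The density in Section 3.1 is related to generalized Gaussian and bounded noise [GZ21, DK22]. Concentration of log-concave measures was used to prove privacy in [GLL22].

**Lower bounds.** We use fingerprinting [BUV14, DSSUV15] in its score-function form [CWZ21], together with a robust estimator based on resilience [SCV18]. The exponent $3/2$ is known for the particular task of Gaussian covariance estimation in operator norm [KLSU19, KMS22]. Our addition is to choose, for each norm, a parameter set that makes robust estimation easier while leaving fingerprinting intact.

### 1.3 Organization

Section 2 gives background. Section 3 presents the two mechanisms, and Section 4 proves a general lower bound. Section 5 combines them into our characterizations. Section 6 gives a statistical application, and Section 7 lists open questions.

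## 2 Preliminaries and Background

**Additional notation.** Throughout, $d\ge2$, $0<\varepsilon\le1$, $0<\delta\le10^{-4}$, and $\Lambda=\log(1/\delta)$. Lower bounds also assume $\delta\le\varepsilon/\sqrt d$. The letter $K$ denotes a large absolute constant, and $\gtrsim$ hides absolute constants.

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, $B^*$ for the unit ball of the dual norm $\|\cdot\|_*$, and $\odot$ for the coordinatewise product. For a finite symmetric set $Y\subseteq B^*$, let $\|x\|_Y=\max_{y\in Y}\langle y,x\rangle$. Hamming distance is $d_H$, and datasets at distance 1 are *neighbors*.

### 2.1 Differential Privacy

Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ for every event $E$, and vice versa. A mechanism is $(\varepsilon,\delta)$-DP if its output distributions on neighbors are $(\varepsilon,\delta)$-close. Treating the positive and negative parts of a bounded function $\phi$ separately shows that close distributions satisfy
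$$\mathbb E_P\phi\le \mathbb E_{P'}\phi+2\varepsilon\,\mathbb E_{P'}|\phi|+2\delta\sup|\phi|. \tag{1}$$

We use basic composition and two further facts. All three apply to each pair of neighbors separately.

* **Exponential mechanism** [MT07]. Given $N$ scores of sensitivity $\Delta$, one can select an index with $\varepsilon$-DP. With probability $1-e^{-u}$, its score is within $2\Delta(\log N+u)/\varepsilon$ of the maximum.
* **Fully adaptive composition** [FZ21, WRRW23]. A sequence of adaptively chosen $\varepsilon_i$-DP steps is $(\varepsilon,\delta)$-DP if $\sum_i\varepsilon_i^2\le\varepsilon^2/(8\Lambda)$ on every execution.

### 2.2 From a Robust Estimator to Low-Sensitivity Queries

Fix $f$ and $k$, and rescale so that $\alpha=1/2$. Call $S$ *stable* if $\{f(S'):d_H(S,S')\le k\}$ has diameter at most 1. For stable $S$ and $y\in B^*$, define
$$U_j(S)=\sup_{d_H(S,S')\le j}\langle y,f(S')\rangle,\qquad g_y(S)=\frac1k\sum_{j=0}^{k-1}U_j(S).$$
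A mechanism is *private on stable inputs* if its outputs on stable neighbors are $(\varepsilon,\delta)$-close.

**Lemma 2.1.**

*(a) If $S$ is stable, then $|g_y(S)-\langle y,f(S)\rangle|\le1$. If $S,S'$ are stable neighbors, then $|g_y(S)-g_y(S')|\le1/k$.*

*(b) Let $k\ge2\Lambda/\varepsilon$. Suppose $M$ is private on stable inputs, and $\|M(S)-f(S)\|\le r$ with probability $1-\delta$ for each stable $S$. Then there is a $(2\varepsilon,2\delta)$-DP mechanism with the following guarantee. If $f$ is within $\alpha$ of $\mu$ on all datasets within distance $2k$ of the input, then the output is within $(2r+1)\alpha$ of $\mu$ with probability $1-2\delta$.*

*Proof.* The first claim in (a) follows from stability. For the second, $U_j(S')\le U_{j+1}(S)$, so $g_y(S')-g_y(S)\le(U_k(S)-U_0(S))/k\le1/k$. The same holds with $S$ and $S'$ exchanged.

For (b), let $D(S)$ be the distance from $S$ to the nearest unstable dataset. Run $M$, extended arbitrarily to unstable inputs, if $D(S)+\mathrm{Lap}(1/\varepsilon)>\Lambda/\varepsilon$. Otherwise output 0.

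For two stable neighbors, privacy follows by composition. For any other pair of neighbors, $D\le1$ on both, so each passes the test with probability at most $2\delta$. Under the accuracy hypothesis $D(S)>k$, so the test passes with probability at least $1-\delta$. The error bound follows from the triangle inequality. ∎

## 3 Transformations from Robust to Private Algorithms

### 3.1 A Transformation for Balls with Few Facets

**Theorem 3.1** (Robust-to-private, few facets). *Let $C\ge1$, and let $Y\subseteq B^*$ be finite and symmetric with $\|x\|\le C\|x\|_Y$ for all $x$. Put $p=\log(|Y|/\delta)$. If*
$$k\ge K\big(\sqrt{dp\Lambda}+p\Lambda\big)/\varepsilon, \tag{2}$$
*then every $(k,\beta,\alpha)$-robust estimator can be transformed into an $(\varepsilon,\delta)$-DP estimator with error at most $13C\alpha$ with probability $1-\beta-\delta$.*

On a stable input $S$, the mechanism samples $t\in\mathbb R^d$ with density proportional to $e^{-F_S(t)}$, where
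$$F_S(t)=\sum_{y\in Y}\exp\big(p(\langle y,t\rangle-g_y(S)-4)\big).$$
The theorem follows from Lemma 2.1(b) and the next proposition, after rescaling $k,\varepsilon,\delta$ by constants.

**Proposition 3.2.** *Let $Y\subseteq B^*$ be finite, symmetric and span $\mathbb R^d$, and assume (2). The mechanism is private on stable inputs, and $\|t-f(S)\|_Y\le6$ with probability $1-\delta$.*

*Proof.* Put $x=t-f(S)$. By Lemma 2.1(a), the potential has the form
$$F(x)=\sum_y w_ye^{p\langle y,x\rangle},\qquad e^{-5p}\le w_y\le e^{-3p}.$$

*The mean of the potential.* We claim that for any weights $0<w_y\le e^{-2p}$, the distribution proportional to $e^{-F}$ satisfies
$$\mathbb EF\le1+(d+1)/p. \tag{3}$$
Write $z_y=\langle y,x\rangle$. Integration by parts gives
$$d=\mathbb E\langle x,\nabla F\rangle=\mathbb E\sum_y pz_y\,w_ye^{pz_y}.$$
Since $ue^u\ge-1$ and $|Y|\le e^p$, the terms with $z_y<1$ contribute at least $-1$ to this sum. Hence $\mathbb E\sum_{z_y\ge1}w_ye^{pz_y}\le(d+1)/p$. The terms with $z_y<1$ contribute at most $|Y|e^{-p}\le1$ to $F$. This proves (3).

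*Accuracy.* If $\|x\|_Y>6$, then $F(x)>e^p$. By (3), Markov's inequality and $|Y|\ge2d$, this has probability at most $(d+2)\delta/|Y|\le\delta$.

*Privacy.* Let $S'$ be a stable neighbor of $S$. In the same variable $x$, its weights are $w_y(1+\xi_y)$, where $|\xi_y|\le e^{p/k}-1\le\zeta:=2p/k$. For $|r|\le1/(2\zeta)$, define
$$H=\sum_y\xi_yw_ye^{pz_y},\qquad F_r=F+rH,\qquad A(r)=\log\int e^{-F_r}.$$
The weights of $F_r$ lie in $[w_y/2,3w_y/2]$. So $F_r$ has positive definite Hessian and satisfies (3). For every $v$, Cauchy–Schwarz gives
$$\langle\nabla H,v\rangle^2\le\Big(\sum_y\frac{\xi_y^2w_ye^{pz_y}}{1+r\xi_y}\Big)\,v^\top\nabla^2F_r\,v\le4\zeta^2F_r\cdot v^\top\nabla^2F_r\,v.$$
The Brascamp–Lieb inequality [BL76] states that, under the density proportional to $e^{-F_r}$,
$$\operatorname{Var}H\le\mathbb E\big[\nabla H^\top(\nabla^2F_r)^{-1}\nabla H\big].$$
Therefore
$$A''(r)=\operatorname{Var}H\le4\zeta^2\,\mathbb EF_r\le V:=16p(p+d+1)/k^2.$$

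The privacy loss is $\mathcal L=H+A(1)-A(0)$. Let $a=2\Lambda/\varepsilon$. By (2), $1\le a\le1/(2\zeta)$ and $Va^2\le\Lambda$. Expanding $A$ around 0, the linear terms cancel, and
$$\log\mathbb E_Se^{a\mathcal L}=A(-a)-A(0)+a\big(A(1)-A(0)\big)\le V(a^2+a)/2\le\Lambda.$$
Thus $\Pr_S[\mathcal L>\varepsilon]\le e^{\Lambda-a\varepsilon}=\delta$. Exchanging $S$ and $S'$ completes the proof. ∎

### 3.2 Refining an Estimate over a Finite Set

After a first estimate, the remaining uncertainty may have entropy much smaller than $d$. We can then afford a larger set $Y$. The candidates need not form a convex set, so we use a different mechanism.

**Proposition 3.3.** *Let $h,p,r\ge1$, and let $J\ge1$ be an integer. Let $V\subset\mathbb R^d$ have at most $2^h$ points, and let $Y\subseteq B^*$ be symmetric with at most $2^p$ points. Suppose*
$$k\ge K\sqrt J\,\big(\sqrt{hp^{1+1/J}}+p\big)\log^{3/2}(Jh/\delta)/\varepsilon .$$
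*Then Algorithm 1 is private on stable inputs. If $S$ is stable and some $v^*\in V$ has $\|v^*-f(S)\|\le r-1$, its output satisfies $\|t-v^*\|_Y\le8Jr$ with probability $1-\delta$.*

The algorithm pays for a selection from a long list only when that selection would eliminate a correspondingly large share of the candidates. Set $\ell_j=p^{j/J}$ for $0\le j\le J$. For $j\ge1$, set $T_j=h/\ell_{j-1}+1$ and $\varepsilon_j=\varepsilon/\sqrt{8JT_j\Lambda}$.

**Algorithm 1.** Start with $W=V$. A *round* sets $W_0=W$ and computes medians $M_y$ of $\{\langle y,v\rangle:v\in W\}$, counted with multiplicity and chosen so that $M_{-y}=-M_y$. It then runs the following steps for levels $j=1,\dots,J$.

1. Let $A_y=\{v\in W_{j-1}:\langle y,v\rangle>M_y+4rj\}$.
2. If $j=J$, let $Y_j=Y$. Otherwise build $Y_j$ greedily: while some $A_y$ has more than $2^{-\ell_j}|W|$ points not covered by previously chosen sets, add $y$ to $Y_j$.
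3. Select from $Y_j\cup\{\bot\}$ by the $\varepsilon_j$-DP exponential mechanism. The score of $y$ is $g_y(S)-M_y-(4j-2)r$, and the score of $\bot$ is 0.
4. If $y$ is selected, set $W=\{v\in W_{j-1}:\langle y,v\rangle>M_y+4r(j-1)\}$ and start a new round. If $\bot$ is selected, set $W_j=W_{j-1}\setminus\bigcup_{y\in Y_j}A_y$.

If $\bot$ is selected at level $J$, output any point of $W_J$. If a candidate set becomes empty, stop and output 0.

*Proof of Proposition 3.3.* We first prove privacy. On every execution, at the start of level $j$, each $y\in Y$ satisfies
$$\big|\{v\in W_{j-1}:\langle y,v\rangle>M_y+4r(j-1)\}\big|\le2^{-\ell_{j-1}}|W|.$$
For $j=1$ this holds because $M_y$ is a median and $\ell_0=1$. For $j>1$ it is the stopping condition of the previous greedy step.

So a round that reaches level $j$ either ends the algorithm or shrinks $W$ by a factor of at least $2^{\ell_{j-1}}$. Level $j$ is therefore run at most $T_j$ times. Since $\sum_jT_j\varepsilon_j^2=\varepsilon^2/(8\Lambda)$, privacy follows.

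For accuracy, note that $|Y_j|\le2^{\ell_j}$, that $T_j\ell_j^2\le hp^{1+1/J}+p^2$, and that there are at most $J(h+1)$ selections. By the assumption on $k$, with probability $1-\delta$ every selected score is less than $1\le r$ below the maximum. Condition on this event.

By Lemma 2.1(a), $|g_y(S)-\langle y,v^*\rangle|\le r$ for all $y$. If $y$ is selected, its score exceeds $-r$, so $\langle y,v^*\rangle>M_y+4r(j-1)$. If $\bot$ is selected, every score is below $r$, so $v^*\notin A_y$ for all $y\in Y_j$. In both cases $v^*$ survives.

Finally, $Y$ is symmetric, so every $v\in W_J$ has $|\langle y,v\rangle-M_y|\le4rJ$ for all $y\in Y$. Both $t$ and $v^*$ lie in $W_J$, which gives the bound. ∎

## 4 Tasks That Separate Robustness from Privacy

Our hard tasks are Gaussian mean estimation problems whose mean is restricted to a convex set $Q$. Corruptions can move a mean by a short Euclidean vector in any direction. We choose $Q$ to exclude the short vectors that are large in $X$.

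Let $G$ be a standard Gaussian vector in $\mathbb R^d$ and let $L=\sqrt{2\log(8d)}$. Then $\Pr[\|G\|_\infty\le L]\ge3/4$. Let $\nu$ be the product distribution on $[-1,1]^d$ whose coordinates have density $\cos^2(\pi\theta/2)$.

**Theorem 4.1** (Lower bound). *Let $Q\subseteq[-1,1]^d$ be closed, convex and symmetric, let $u:\mathbb R^d\to X$ be linear, and let $c\in\mathbb R^d$ be a probability vector. Suppose that for some $a,\eta\in(0,1]$ and $\sigma>0$:*

1. *$\nu(Q)\ge1-10^{-3}$ and $\Pr[G\in LQ]\ge1/2$;*
2. *$a\sum_lc_lw_l^2\le\|uw\|\le1$ for all $w\in Q$;*
3. *$\|uw\|\le\eta$ for all $w\in Q$ with $|w|\le\sigma$.*

*Then*
$$k^*\Big(X,\frac a{3200\eta}\Big)\ge\frac1{200\,\varepsilon|c|}\min\Big\{\sigma,\frac{\eta^2}{32L^2|c|}\Big\}.$$

*Proof.* Decrease $\sigma$ to the displayed minimum, which preserves condition 3. We may assume $\sigma/(16\varepsilon|c|)\ge10$, since otherwise the claimed bound is below 1. Then $n=\lceil\sigma/(16\varepsilon|c|)\rceil$ satisfies
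$$2\sigma^2L^2/\eta^2\le n<\sigma/(8\varepsilon|c|). \tag{4}$$
The task is to estimate $u\theta$ from $Z_1,\dots,Z_n\sim\mathcal N(\theta,\sigma^2I)$, where $\theta\in Q$. We show that it has an $(\lfloor n/4\rfloor,e^{-n},8\eta)$-robust estimator, but no private estimator with error $a/400$ and failure probability $10^{-3}$. This gives $k^*>n/4$, which proves the theorem.

*A robust estimator.* Let $E=\eta Q+3\sigma B_2$. By Gaussian isoperimetry and condition 1, $G\in LQ+2\sqrt nB_2$ except with probability $e^{-2n}$. Take a union bound over subsets and use (4). With probability $1-e^{-n}$, every set of at least $n/2$ samples has its mean in $\theta+E$.

The estimator finds $\theta'\in Q$ and a set of at least $3n/4$ input points, all of whose subsets of size at least $n/2$ have mean in $\theta'+E$. It outputs $u\theta'$, or 0 if there is no such pair. With at most $n/4$ corruptions, $\theta$ and the uncorrupted points form a valid pair.

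Any valid set contains at least $n/2$ uncorrupted points, so $\theta'-\theta\in2E\cap2Q$. Write $\theta'-\theta=2\eta w_1+w_2$ with $w_1\in Q$ and $|w_2|\le6\sigma$. Then $w_2\in4Q$, so condition 3 applies to $w_2/6$. Hence $\|u(\theta'-\theta)\|\le2\eta+6\eta$.

*No private estimator.* Suppose that $M$ is $(\varepsilon,\delta)$-DP and has the stated accuracy. Let $\hat\theta\in Q$ minimize $\|u\hat\theta-M(Z)\|$. When $\theta\in Q$ and $M$ is accurate, condition 2 applied to $(\hat\theta-\theta)/2$ gives $\sum_lc_l(\hat\theta_l-\theta_l)^2\le1/100$. This sum is always at most 4. So for $\theta\sim\nu$,
$$\mathbb E\sum_lc_l(\hat\theta_l-\theta_l)^2\le0.01+4\cdot0.002<1/40.$$

Let $\rho(\theta_l)=\pi\tan(\pi\theta_l/2)$, which is minus the logarithmic derivative of the prior density. It satisfies $\mathbb E\theta_l\rho(\theta_l)=1$ and $\mathbb E\rho(\theta_l)^2=\pi^2$. Differentiating the Gaussian likelihood, integrating by parts in $\theta_l$, and applying Cauchy–Schwarz, we get
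$$\frac1{\sigma^2}\sum_{i=1}^n\mathbb E\sum_lc_l\hat\theta_l(Z_{il}-\theta_l)=\sum_lc_l\,\mathbb E\,\partial_l\mathbb E[\hat\theta_l\mid\theta]=\sum_lc_l\,\mathbb E\hat\theta_l\rho(\theta_l)\ge1-\frac\pi{\sqrt{40}}>\frac12. \tag{5}$$

Fix $i$ and let $\phi(v)=\sum_lc_lv_l(Z_{il}-\theta_l)$. Let $\hat\theta'$ be the output after $Z_i$ is replaced by a fresh sample. Given $\theta$, it is independent of $Z_i$. Hence $\mathbb E\phi(\hat\theta')=0$ and $\mathbb E|\phi(\hat\theta')|\le\sigma|c|$. Also $\mathbb E\sup_Q|\phi|\le\sigma$.

Apply (1) conditionally on $\theta$ and both datasets. Since $\delta\le\varepsilon/\sqrt d\le\varepsilon|c|$, we obtain $\mathbb E\phi(\hat\theta)\le4\varepsilon\sigma|c|$. Now (5) gives $n>\sigma/(8\varepsilon|c|)$, contradicting (4). ∎

## 5 Implications of Our Transformations

### 5.1 The Required Tolerance of an Unconditional Norm

**Theorem 5.1** (Characterization). *Let $X$ be unconditional, let $C\ge3$, and write $\kappa=\kappa(X,C)$. For every integer $J\ge1$,*
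$$k^*\big(X,(KJC)^{J+1}\big)\le\frac{\kappa\,d^{1/J}}\varepsilon\,\mathrm{poly}\big(J,\log(d/\delta)\big),\qquad k^*(X,C/K)\gtrsim\frac\kappa{\varepsilon\,C^2\log^2d}.$$

We use repeatedly that an unconditional norm is monotone in the magnitudes of the coordinates.

*Proof of the upper bound.* For each set of $\min(s,d)$ coordinates, take a symmetric $1/2$-net of the dual unit sphere of that coordinate subspace, and extend its elements by zero. The union $Y^{(s)}$ lies in $B^*$ and satisfies
$$\log|Y^{(s)}|=O(s\log d),\qquad\mathrm{head}_s(x)\le2\|x\|_{Y^{(s)}}. \tag{6}$$
For $0\le j\le J$, put
$$s_j=\big\lfloor(\kappa^2/d)(d/\kappa)^{j/J}\big\rfloor+1,\qquad m_j=\big\lfloor d(\kappa/d)^{j/J}\big\rfloor+1,\qquad r_j=12(51JC)^j.$$
Since $m_js_j>\kappa^2$, we have $\mathrm{tail}_{m_j}\le C\,\mathrm{head}_{s_j}$. Moreover,
$$ds_0\le2\kappa^2,\qquad m_{j-1}s_j\le4\kappa^2d^{1/(2J)},\qquad s_j\le2\kappa,\qquad m_J=s_J.$$

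On a stable input, we compute points $t_0,\dots,t_J$ with $\mathrm{head}_{s_j}(f(S)-t_j)\le r_j$. Each stage receives a $1/(J+1)$ share of $\varepsilon$ and $\delta$. Proposition 3.2 with $Y^{(s_0)}$ supplies $t_0$.

Given $t_{j-1}$, let $x=f(S)-t_{j-1}$. There is a set $I$ of size at most $m_{j-1}$ with $\|x-x_I\|\le Cr_{j-1}$. Summing over coordinates gives $\|x_I\|\le dr_{j-1}$. Take an $r_{j-1}$-net of the $m_{j-1}$-sparse vectors of norm at most $dr_{j-1}$, and let $V$ be its translate by $t_{j-1}$. Then $\log|V|=O(m_{j-1}\log d)$, and some $v^*\in V$ is within $(C+1)r_{j-1}$ of $f(S)$.

Apply Proposition 3.3 to $V$ and $Y^{(s_j)}$, with $r=(C+2)r_{j-1}$. By (6), its output $t_j$ satisfies
$$\mathrm{head}_{s_j}(f(S)-t_j)\le16Jr+r\le r_j.$$

At the end, $m_J=s_J$, so $x=f(S)-t_J$ has
$$\|x\|\le\mathrm{tail}_{m_J}(x)+\mathrm{head}_{s_J}(x)\le(C+1)r_J.$$
The bounds on $ds_0$, $m_{j-1}s_j$ and $s_j$ show that the stated tolerance meets the requirements of both propositions. Each $V$ depends on the data only through earlier outputs, so composition and Lemma 2.1(b) finish the proof. ∎

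*Proof of the lower bound.* We apply Theorem 4.1 with $Q=[-1,1]^d$ and $uw=z\odot w$, for a unit vector $z\ge0$. Condition 1 and the upper bound in condition 2 then hold automatically.

*Case $\kappa=\sqrt d$.* Let $z$ maximize $\prod_lz_l$ over the nonnegative part of the unit ball. By first-order optimality, the vector with coordinates $1/(dz_l)$ lies in $B^*$. (This is Lozanovskii's factorization.) So $\|z\odot w\|\ge\frac1d\sum_l|w_l|$. Take $c$ uniform, $a=1$, and $\sigma=\eta=1/C$.

*Case $\kappa^2=ms$.* Choose $x\ge0$ with $\mathrm{head}_s(x)=1$ and $\mathrm{tail}_m(x)>C$. Then
$$\mathrm{tail}_{m+s}(x)>C-1\ge C/2,\qquad\mathrm{tail}_0(x)\le d.$$
Let $R=\lceil\log_2d\rceil$ and $h=\lfloor(m+s)/R\rfloor$. There is an index $0\le j<R$ with $\mathrm{tail}_{(j+1)h}(x)\ge\frac12\mathrm{tail}_{jh}(x)$. Let $z$ be the residual $x-x_I$ attaining $\mathrm{tail}_{jh}(x)$, scaled to norm 1. It satisfies
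$$\mathrm{tail}_h(z)\ge1/2,\qquad\mathrm{head}_s(z)\le2/C.$$

To obtain $c$, let $\Omega=\{\omega\in[0,1]^d:\sum_l\omega_l\le(h+1)/2\}$. Each $\omega\in\Omega$ has at most $h$ coordinates above $1/2$, so $\|z\odot(1-\omega)\|\ge1/4$. By the minimax theorem, some nonnegative $y\in B^*$ satisfies
$$\sum_ly_lz_l(1-\omega_l)\ge1/4\quad\text{for all }\omega\in\Omega.$$
Since $\sum_ly_lz_l\le1$, fewer than $(h+1)/2$ of the products $y_lz_l$ exceed $2/(h+1)$. Taking $\omega$ to be their indicator shows that the other products sum to at least $1/4$. Let $c$ consist of these other products, normalized to sum to 1, with zeros elsewhere. Then condition 2 holds with $a=1/4$, and
$$|c|^2\le\max_lc_l\le\frac8{h+1}\le\frac{8R}{m+s}.$$

For condition 3, let $w\in Q$ have $|w|\le\sigma:=\sqrt s/C$. Its $s$ largest coordinates contribute at most $2/C$ to $\|z\odot w\|$. The others have magnitude at most $1/C$. So $\eta=3/C$ works, and Theorem 4.1 gives
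$$k^*(X,C/K)\gtrsim\frac{\sqrt{s(m+s)}}{\varepsilon\,C^2\log^2d}.\qquad∎$$

Letting $J$ and $C$ grow gives an exact statement about exponents.

**Corollary 5.2.** *Let $X_d$ be any sequence of unconditional norms on $\mathbb R^d$. Fix $\varepsilon$ and let $\delta=1/d$. Then*
$$\lim_{C\to\infty}\limsup_{d\to\infty}\frac{\log k^*(X_d,C)}{\log d}=\lim_{C\to\infty}\limsup_{d\to\infty}\frac{\log\kappa(X_d,C)}{\log d}.$$

For the two mixed norms in the table, the lower bound follows from the all-ones vector with $m=\lfloor d/2\rfloor$. The upper bound follows from Theorem 3.1 and (6), because these norms equal $\mathrm{head}_b$ and $\mathrm{head}_a$ respectively.

Counting facets can be wasteful. For the maximum of $\ell_2$ on $b$ coordinates and $\ell_\infty$ on the rest, it gives $\sqrt{db}$, whereas $\kappa=O(\sqrt d+b)$.

### 5.2 Optimality for Symmetric and Unitarily Invariant Norms

A *symmetric* norm is an unconditional norm that is invariant under permutations of the coordinates. For such a norm, let $\lambda(s)$ be the norm of a vector with $s$ ones and zeros elsewhere, and put $b=d$. For a unitarily invariant norm on real $b\times b$ matrices, let $\lambda(s)$ be the norm of an orthogonal projection of rank $s$. In both cases, let $s(X,C)$ be the least $s\ge1$ with $\lambda(s)\ge\lambda(b)/C$.

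**Theorem 5.3** (Optimality). *Let $C\ge2$ and $s=s(X,C)$. Put $\Phi=\sqrt{ds}$ for a symmetric norm, and $\Phi=b^{3/2}\sqrt s$ for a unitarily invariant norm. Then*
$$k^*(X,KC)=\tilde O(\Phi/\varepsilon),\qquad k^*(X,C/K)\gtrsim\frac\Phi{\varepsilon\,C^2\log d}.$$

*Proof.* Let $x^{(s)}$ keep the $s$ largest coordinates or singular values of $x$, and let $x_s^*$ be the $s$-th largest magnitude. Then
$$\|x\|\le\|x^{(s)}\|+x_s^*\lambda(b)\le(1+C)\|x^{(s)}\|.$$

*Upper bounds.* For vectors, apply Theorem 3.1 to the set $Y^{(s)}$ from (6).

For matrices, we may assume $C\le b$, since $s=1$ already at $C=b$. The value $\|x^{(s)}\|$ equals $\langle y,x\rangle$ for some $y\in B^*$ of rank at most $s$. Let $Y$ be a symmetric $\frac1{2(1+C)}$-net, in the dual norm, of the matrices in $B^*$ of rank at most $s$. Then $\|x\|\le2(1+C)\|x\|_Y$.

Normalize $\lambda(1)=1$. Each such matrix is then $UV^\top$ with $U,V\in[-1,1]^{b\times s}$. Rounding these factors to precision $b^{-O(1)}$ shows that we can take $\log|Y|=O(sb\log b)$. Now apply Theorem 3.1 with $d=b^2$.

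*Lower bounds.* Apply Theorem 4.1 with $c$ uniform, $\eta=2/C$, and the following choices.

| | $Q$ | $uw$ | $\sigma$ |
|---|---|---|---|
| vectors | $[-1,1]^d$ | $w/\lambda(d)$ | $\sqrt s/C$ |
| matrices | $\{w\in[-1,1]^{b\times b}:\Vert w\Vert_{\rm op}\le K\sqrt b\}$ | $w/(K\sqrt b\,\lambda(b))$ | $\sqrt{sb}/C$ |

Condition 1 holds for large $K$, because a matrix with independent, centered, $O(1)$-subgaussian entries has expected operator norm $O(\sqrt b)$.

For condition 2, let $\|w\|_1$ and $\|w\|_\infty$ denote the sum and the maximum of the magnitudes or singular values. Averaging over permutations, and monotonicity, give
$$\lambda(b)\|w\|_1/b\le\|w\|\le\lambda(b)\|w\|_\infty.$$
Together with $|w|^2\le\|w\|_1\|w\|_\infty$, this yields $a=1$ for vectors and $a=K^{-2}$ for matrices.

For condition 3, the $s-1$ largest terms contribute at most $\lambda(s-1)/\lambda(b)<1/C$ to $\|uw\|$. Each remaining term of $w$ is at most $\sigma/\sqrt s$, so together they contribute at most $1/C$. ∎

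### 5.3 Arbitrary Norms

For any norm, define
$$\Gamma=\frac{\mathbb E\|G\|\cdot\mathbb E\|G\|_*}d,\qquad d_G=\Big(\frac{\mathbb E\|G\|}{\max_{|w|=1}\|w\|}\Big)^2\in[2/\pi,d].$$
The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier [Pis89] states that $\Gamma=O(\log d)$ after a suitable linear change of coordinates.

**Corollary 5.4.** *For every norm and every $C\ge1$,*
$$k^*(X,C)\gtrsim\frac{\sqrt{d\,d_G}}{\varepsilon\,C^2\Gamma^2\log d}.$$
*In particular, every norm has $k^*(X,C)\gtrsim\sqrt d/(\varepsilon C^2\log^3d)$.*

*Proof.* Let $Q$ consist of the $w\in[-1,1]^d$ with $\|w\|\le K\mathbb E\|G\|$ and $\|w\|_*\le K\mathbb E\|G\|_*$. By the contraction principle, every norm has mean under $\nu$ at most $\sqrt{\pi/2}$ times its Gaussian mean. So Markov's inequality gives condition 1.

Take $c$ uniform and $uw=w/(K\mathbb E\|G\|)$. Since $|w|^2\le\|w\|\|w\|_*$, condition 2 holds with $a=1/(K^2\Gamma)$. Condition 3 holds with $\eta=a/(3200C)$ and $\sigma=\eta\sqrt{d_G}$. ∎

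Consider the injective norm on $(\mathbb R^b)^{\otimes t}$ for fixed $t$. Products of $\frac1{2t}$-nets of the sphere give a set $Y$ with $\log|Y|=O(b)$ and $\|\cdot\|\le2\|\cdot\|_Y$. Here $\mathbb E\|G\|=\Theta(\sqrt b)$, and summing over fibers gives $\mathbb E\|G\|_*\le b^{t-1/2}$. Thus $d_G=\Theta(b)$ and $\Gamma=O(1)$. Theorem 3.1 and Corollary 5.4 now give the last row of the table in Section 1.1.

## 6 An Application to Heavy-Tailed Estimation

By Lemma 2.1(b), tolerance beyond what the transformation uses is inherited by the private estimator. We illustrate this with median-of-means estimation in a general norm [LM19].

**Corollary 6.1.** *Let $Y\subseteq B^*$ be symmetric, with $\|\cdot\|\le2\|\cdot\|_Y$ and $\log|Y|=O(d)$. Suppose $\operatorname{Var}_{Z\sim P}\langle y,Z\rangle\le1$ for all $y\in Y$. There is an $(\varepsilon,\delta)$-DP estimator of the mean of $P$ that, given $n$ samples of which $\tau n$ are corrupted, has error*
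$$O(\sqrt\tau)+\tilde O\bigg(\Big(\frac{\sqrt{d\log|Y|}}{n\varepsilon}\Big)^{1/2}\bigg)$$
*with probability $1-2\delta$, provided this quantity is below a small constant.*

*Proof.* Let $k$ be the least integer satisfying (2). Split the sample into $T=\lceil K(k+\tau n+\log(|Y|/\delta))\rceil$ buckets of size $\lfloor n/T\rfloor$. By the Chebyshev and Hoeffding inequalities, with probability $1-\delta$, for every $y\in Y$ fewer than $T/4$ bucket means have error above $K\sqrt{T/n}$ in direction $y$.

The median in each direction therefore stays this accurate after $k+\tau n$ corruptions. A point minimizing the maximum discrepancy from these medians has error $O(\sqrt{T/n})$. Apply the transformation of Theorem 3.1 to this estimator. ∎

For example, suppose $W\in\mathbb R^b$ satisfies $\mathbb E\langle v,W\rangle^{2t}\le1$ for all unit vectors $v$. By Hölder's inequality, the corollary applies to $Z=W^{\otimes t}$ in the injective norm. So $\tilde O(b^{(t+1)/2}/(\alpha^2\varepsilon))$ samples suffice to estimate the moment tensor privately to error $\alpha$, even with an $\Omega(\alpha^2)$ fraction of corruptions. With the same robust estimator, the transformation of [AUZ23] gives $\tilde O(b^t/(\alpha^2\varepsilon))$.

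## 7 Conclusions and Future Work

The robustness needed for approximate privacy depends on the error norm, and varies between $\sqrt d/\varepsilon$ and $d/\varepsilon$ corruptions. We determined it up to logarithmic factors for all symmetric and unitarily invariant norms, and determined its exponent for all unconditional norms.

Three questions remain. We do not know whether the factor $d^{1/J}$ in Theorem 5.1 can be removed while keeping the loss in error constant. For arbitrary norms, Theorem 3.1 and Corollary 5.4 need not match, and we have no characterization. Finally, our transformations, like those of [AUZ23], are not computationally efficient.
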